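# Minimax Estimation of Composite Outcomes from Imperfect Treatment Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a treatment has competing effects, the best rule depends on how the outcomes are weighted. It has been proposed that these weights be learned from the decisions of imperfect clinicians, but the supporting theory uses parametric models for the outcomes, the utility and the clinicians' errors. We determine the minimax exponents for a patient-specific utility, and for the regret of the resulting rule, when all three are nonparametric. Decisions and outcomes each carry information about the boundary between treatments, and we prove that the two sources cannot be pooled to improve the exponent. To estimate even one constant weight to a given accuracy, one source must be able to resolve the whole boundary to nearly that accuracy. In particular, the product of errors familiar from doubly robust estimation is unattainable. A single procedure attains the optimal exponents without knowing the clinicians' skill. Its confidence band is valid in finite samples whenever they do no worse than a coin flip. For a constant weight and clinicians who are uniformly better than chance, the minimax risk is of order $n^{-s/(2s+1)}+n^{-s/(s+p-1)}e^{-\Theta(\sqrt{\log n})}$, where $p$ is the number of covariates and $s>1$ is the smoothness of the outcome regressions.

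## 1 Introduction

An individualized treatment rule recommends a treatment on the basis of a patient's characteristics. Methods for estimating such rules usually take a scalar outcome as given (Murphy, 2003; Qian and Murphy, 2011; Zhao et al., 2012). Many treatments, however, improve one outcome at the expense of another, and then no rule can be called optimal until the outcomes have been weighted. The weights can sometimes be elicited by questionnaire (Butler et al., 2018; Zhong and Wang, 2026), but most data sources contain no such instrument.

Luckett, Laber and Kosorok (2017) proposed recovering the weights from observed care; see also Wallace et al. (2018). In their model a clinician selects the treatment with the larger expected utility with a probability that is logistic in the covariates. They obtain a root-$n$ limit theory for a parametric utility, assuming root-$n$ estimators of the outcome regressions. The appeal of the proposal is that its premise, that clinicians tend to choose well, is much weaker than these models. We ask how much that premise reveals when the models are removed.

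Consider first a constant weight. Suppose that there are $p$ covariates, that the outcome regressions have smoothness $s$, and that the clinicians' advantage over a coin flip is at least a multiple of the utility at stake raised to a power $\kappa$. Nothing else is assumed about their errors. We show that the minimax error from $n$ observations is $n^{-1/q^*+o(1)}$, where

$$
q^*=\max\Big\{\max(q_Y,q_A),\ \min(q_Y,q_A)+\frac{p-1}{s}\Big\},\qquad q_Y=2+\frac1s,\quad q_A=2\kappa+1 .
$$

Here $q_Y$ measures the cost of information from outcomes and $q_A$ the cost of information from decisions. The cheaper source has to learn the shape of the decision boundary, and the other only has to fix its position. The main result is that no estimator improves on the exponent given by this division of labor. We extend it to nonparametric patient-specific utilities, and to a design in which outcomes come from a trial and decisions from a separate cohort. We also find exactly when an observational study with unknown utilities has a better regret exponent than a trial with known utilities.

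The closest results on rates are in econometrics. Ahn and Manski (1993) and Chen, Lee and Sung (2014) estimate finitely many preference parameters after estimating expected outcomes nonparametrically. The latter use the maximum score method (Manski, 1985), and recover the cube-root rate of Kim and Pollard (1990) provided the first stage converges at least that fast. Gao and Xu (2020) study a two-stage method for smooth choice probabilities, and Björkegren et al. (2022) combine estimated treatment effects with a logistic allocation model. All of these can be viewed as inverse reinforcement learning (Ng and Russell, 2000). To our knowledge, it was not known whether the first-stage error must be inherited by the estimated preferences.

Our rate contains several known rates as ingredients. These are the rates for regression (Stone, 1982), for a smooth classification boundary (Korostelev and Tsybakov, 1993; Tsybakov, 2004), and for an integral over a hypersurface (Chen and Gao, 2025). What is new is how they combine. For many causal parameters, debiasing makes the errors in two nuisance functions multiply (Robins et al., 2009; Chernozhukov et al., 2018). Here only their minimum can be attained. The proof uses priors with matching moments (Lepski et al., 1999), which we construct from the distributional fixed-point property of stick-breaking (Sethuraman, 1994). Our bands are related to earlier uses of sign tests for finite-sample inference (Dümbgen and Johns, 2004; Rosen and Ura, 2025).

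Section 2 gives the model and the estimator. Section 3 states the results, Section 4 works through examples, and Section 5 discusses limitations. All proofs are in the appendix.

## 2 Nonparametric Estimation of Utility Functions

Let $X=(X_1,W)\in[0,1]\times[0,1]^{p-1}$, $p\ge2$, be the covariates and $A\in\{-1,1\}$ the treatment. Let $Y^*(a),Z^*(a)\in[-1,1]$ be potential outcomes, with larger values preferred, and let $Y=Y^*(A)$ and $Z=Z^*(A)$. Write
$$Q_Y(x,a)=\mathbb E\{Y^*(a)\mid X=x\},\qquad R_Y(x)=Q_Y(x,1)-Q_Y(x,-1).$$
Define $Q_Z$ and $R_Z$ in the same way, and put $R_0=R_Y-R_Z$.

The utility is $\omega(V)Y+\{1-\omega(V)\}Z$. Here $V$ consists of the first $m$ coordinates of $W$, with $0\le m\le p-1$, and $\omega:[0,1]^m\to[0,1]$ is unknown. The case $m=0$ is a fixed utility. The optimal rule is $d^{\rm opt}=\operatorname{sign}D$, where
$$D(x)=R_Z(x)+\omega(v)R_0(x).$$
The mean utility lost by using a rule $d$ is $\operatorname{Reg}(d)=\mathbb E[\,|D(X)|\,1\{d(X)\ne d^{\rm opt}(X)\}]$. Under standard care, let $\mu(x)=\mathbb E(A\mid X=x)$ and $\rho(x)=\Pr\{A=d^{\rm opt}(x)\mid X=x\}$. Thus $2\rho-1=\mu\operatorname{sign}D$ wherever $D\neq0$.

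Fix $M\ge2$ and $1\le s\le t$. We treat two designs together, with $N,n\ge4$.

* **Observational design.** We observe $n$ independent copies of $(X,A,Y,Z)$ under standard care, and set $N=n$. Treatment is independent of the potential outcomes given $X$, and $\Pr(A=a\mid X)\ge1/M$.
* **Combined design.** We observe $(X,A)$ in a cohort of $n$ patients under standard care. We also observe $(X,A,Y,Z)$ in an independent trial of $N$ patients from the same population, randomized by a fair coin. Standard care may be confounded and may violate positivity.

Let $\mathcal H(\sigma,M)$ be the class of functions on a unit cube whose derivatives up to order $\ell=\lceil\sigma\rceil-1$ are bounded by $M$, and whose derivatives of order $\ell$ are $(\sigma-\ell)$-Hölder with constant $M$.

**Assumption 1.** The density of $X$ lies in $[1/M,M]$. The functions $Q_Y(\cdot,a)$ and $Q_Z(\cdot,a)$ belong to $\mathcal H(s,M)$, and $\omega\in\mathcal H(t,M)$.

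**Assumption 2.** We have $R_0\ge1/M$. There is $b\in\mathcal H(s,M)$, with values in $[1/4,3/4]$, such that $D(x)\operatorname{sign}\{x_1-b(w)\}\ge|x_1-b(w)|/M$.

**Assumption 3.** We have $\rho(x)\ge1/2$ whenever $D(x)\ne0$.

**Assumption 4.** For some $\kappa\ge0$, we have $2\rho(x)-1\ge|D(x)|^\kappa/M$ whenever $D(x)\ne0$.

Let $\mathcal P_\infty$ be the set of pairs, consisting of a distribution and a utility, that satisfy Assumptions 1–3. Let $\mathcal P_\kappa$ be the subset that also satisfies Assumption 4.

**Remark 5.** Assumption 2 says that the outcomes compete, and that the preferred treatment changes at a threshold $b(W)$ in one covariate, such as severity. By continuity, $D\{b(w),w\}=0$. Assumption 3 is Manski's median restriction. The case $\kappa=0$ includes the logistic model of Luckett et al. (2017) when its probabilities exceed one half by a fixed amount. The case $\kappa=1$ includes clinicians who respond logistically to $D(x)$. Neither $\rho$ nor the covariate density is assumed to be continuous.

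Throughout, $L=\log(N+n)$. Positive constants $c,C$ depend only on $p,m,s,t,M$ and, in statements about $\mathcal P_\kappa$, on $\kappa$. The algorithms use $s,t,M$ but not $\kappa$.

### 2.1 Locating a Threshold from Decisions

Suppose that treatment $1$ is favored when a score $S$ exceeds $f(U)$. Here $U\in[0,1]^{p_0}$ is a subvector of $X$, and $f\in\mathcal H(\sigma,M)$ is unknown. Because $\rho$ may be irregular, we look for a polynomial with significant evidence for treatment $1$ just above it and for treatment $-1$ just below it.

At scale $\varepsilon$, partition $[0,1]^{p_0}$ into cubic *cells* of side $1/\lceil(C_0/\varepsilon)^{1/\sigma}\rceil$. On each cell take a net of at most $(C/\varepsilon)^C$ polynomials of degree less than $\sigma$, such that every member of $\mathcal H(\sigma,M)$ is uniformly within $\varepsilon$ of one of them. For large $C_0$, rounding Taylor coefficients gives such a net.

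Divide each cell into a fixed number of congruent cubic *subcells*. Choose this number so that every polynomial $P$ of degree less than $\sigma$, with supremum norm $\|P\|$ on the cell, satisfies

$$
P\ge\|P\|/2\ \text{ throughout some subcell,}\quad\text{or}\quad P\le-\|P\|/2\ \text{ throughout some subcell.}\tag{1}
$$

This is possible because, on a cell rescaled to unit size, $P$ has Lipschitz constant at most $C\|P\|$. For a subcell $J$ and a net polynomial $P$, define the slabs
$$J^\pm(P)=\big\{i:\ U_i\in J,\ \ 3\varepsilon\le\pm\{S_i-P(U_i)\}\le9\varepsilon\big\}.$$

**Algorithm 1: Bracketing a threshold.** The inputs are observations $(S_i,U_i,A_i)$, a smoothness $\sigma\ge1$ and a tolerance $\varepsilon_0$.

1. Consider all dyadic scales $\varepsilon\in[\max(\varepsilon_0,1/n),1]$. Let $K$ be the total number of slabs, and put $\Lambda=\log\{2K(N+n)^4\}$.
2. Say that $P$ *brackets* on its cell if $\pm\sum_{i\in J^\pm(P)}A_i>\{2\Lambda|J^\pm(P)|\}^{1/2}$ for both signs and every subcell $J$.
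3. Find the smallest scale $\hat\varepsilon$ at which every cell has a bracketing polynomial. Let $\hat f$ equal one such polynomial on each cell, truncated to $[0,1]$, and return $(\hat f,\hat\varepsilon)$. If there is no such scale, return $(1/2,1)$.

The number of slabs is polynomial in $n$, so $\Lambda\le CL$.

### 2.2 Fixed and Patient-specific Utilities

We form a *decision sample* and an independent *pool*. In the observational design these are the two halves of the data. In the combined design the decision sample is half of the cohort. The pool is then the trial together with the other half of the cohort, whose treatments are replaced by fair coin flips. In both cases the pool has $N'\ge c(N+n)$ independent and identically distributed pairs $(X_i,A_i)$. Outcomes are observed on a subset $O$ of the pool, of size $N_0\ge cN$.

Partition $[0,1]^p$ into cubes of side $h$. In each cube and each treatment arm, consider the least squares fit of a polynomial of degree less than $s$ to responses $y_i$ attached to the pool. Write the difference between arms $1$ and $-1$ at $x$ as $\sum_il_i(x)y_i$, taking zero weights if a fit is not unique. Define

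$$
\hat R_Y(x)=\frac{N'}{N_0}\sum_{i\in O}l_i(x)Y_i,\qquad \hat R_Z(x)=\frac{N'}{N_0}\sum_{i\in O}l_i(x)Z_i,\qquad \hat R_0=\hat R_Y-\hat R_Z. \tag{2}
$$

Below, $C_1\ge1$ and $C_2$ are large constants, and bandwidths are rounded up to reciprocals of integers. A route whose bandwidth exceeds one returns the estimate $1/2$ with radius $\hat r_j=1$. In that case, for the second route, we also set $\varepsilon_2=1$.

**Algorithm 2: Estimation of the utility and the optimal rule.**

*Route 1: the boundary is learned from decisions.*

1. Apply Algorithm 1 to the decision sample with $S=X_1$, $U=W$, $\sigma=s$ and $\varepsilon_0=0$. Call the output $(\hat b,\varepsilon_1)$.
2. Put $\varepsilon_Y=\max[(L/N)^{1/(2+1/s+m/t)},\,C_1^s\{L/(N+n)\}^{s/p}]$. Compute (2) with $h=\varepsilon_Y^{1/s}$, and partition $[0,1]^m$ into cubes $\Gamma$ of side $g=\varepsilon_Y^{1/t}$.
3. Let $z(v)$ be the vector of monomials of degree less than $t$, in coordinates that rescale $\Gamma$ to the unit cube. On $\Gamma$, let $\hat\omega_1$ be $z^\top\hat\beta$ truncated to $[0,1]$, where
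$$
\int_{\{w:\,v\in\Gamma\}}z(v)\Big[\hat R_Z\{\hat b(w),w\}+\hat R_0\{\hat b(w),w\}\,z(v)^\top\hat\beta\Big]dw=0. \tag{3}
$$
Take $\hat\beta=0$ if this system is singular. Put $\hat r_1=\varepsilon_1+\varepsilon_Y$.

*Route 2: the possible boundaries are learned from outcomes.*

4. Recompute (2) with $h=C_1(L/N)^{1/(2s+p)}$, and put $S(x)=\hat R_Y(x)/\max\{\hat R_0(x),1/M\}$.
5. Apply Algorithm 1 to the decision sample with this score, $U=V$, $\sigma=t$ and $\varepsilon_0=C_2(L/N)^{s/(2s+p)}$. Call the output $(\hat f,\varepsilon_2)$. Put $\hat\omega_2=1-\hat f$ and $\hat r_2=\varepsilon_2$.

*Selection.*

6. Let $(\hat\omega,\hat r)$ be the pair $(\hat\omega_j,\hat r_j)$ with the smaller radius. Let $\hat d(x)=\operatorname{sign}\{x_1-\hat b(w)\}$ if $\varepsilon_1\le\varepsilon_2$, and $\hat d(x)=\operatorname{sign}\{S(x)-\hat f(v)\}$ otherwise.

The regressions in Route 1 are undersmoothed. Their noise is reduced by averaging along the estimated boundary in (3).

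## 3 Theoretical Results

Recall that $q_Y=2+1/s$ and $q_A=2\kappa+1$. Put $e_\omega=m/t$ and $e_b=(p-1)/s$, and define

$$
r_Y=N^{-1/(q_Y+e_\omega)},\qquad r_A=n^{-1/(q_A+e_\omega)},\qquad r_b=\min\big\{N^{-1/(q_Y+e_b)},\ n^{-1/(q_A+e_b)}\big\}.
$$

The first term in $r_b$ equals $N^{-s/(2s+p)}$, the rate for the outcome regressions. The second is the rate for the boundary from decisions alone. Unless stated otherwise, the results hold in both designs.

**Theorem 6 (Honest and adaptive estimation).** *There is a constant $C_*$, depending only on $p,m,s,t,M$, with the following properties.*

1. *Throughout $\mathcal P_\infty$, we have $\|\hat\omega-\omega\|_\infty\le C_*\hat r$ with probability at least $1-(N+n)^{-2}$.*
2. *For every $\kappa\ge0$, throughout $\mathcal P_\kappa$, we have $\hat r\le CL(r_Y+r_A+r_b)$ with probability at least $1-(N+n)^{-2}$.*

The band $\hat\omega\pm C_*\hat r$ is therefore valid even when the utility is not identified, and it narrows as the decisions become more informative. One can test for homogeneous preferences by asking whether it contains a constant function.

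The next theorem is the main result. From here on, $M$ exceeds a constant depending on $p,m,s,t,\kappa$, and infima are over all estimators.

**Theorem 7 (The two sources cannot be pooled).** *For every $\kappa\ge0$,*
$$
\inf_{\tilde\omega}\sup_{\mathcal P_\kappa}\mathbb E\|\tilde\omega-\omega\|_1\ \ge\ c\big(r_Y+r_A+r_b\,e^{-C\sqrt L}\big).
$$
*This holds even if $X$ is known to be uniform. The last term remains even if $\omega$ is known to be constant.*

Up to factors $(N+n)^{o(1)}$, accuracy $\varepsilon$ is thus attainable exactly when

$$
N\ge\varepsilon^{-(q_Y+e_\omega)},\qquad n\ge\varepsilon^{-(q_A+e_\omega)},\qquad\text{and}\qquad\big[\,N\ge\varepsilon^{-(q_Y+e_b)}\ \text{ or }\ n\ge\varepsilon^{-(q_A+e_b)}\,\big].\tag{4}
$$

Two samples that both fall polynomially short of the last requirement cannot compensate for one another. Setting $N=n$ in the two theorems gives the following.

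**Corollary 8 (Minimax exponent).** *In the observational design, the minimax risk for $\omega$ over $\mathcal P_\kappa$, in either $L_1$ or supremum norm, is $n^{-1/q^*+o(1)}$, where*
$$q^*=\max\{\max(q_Y,q_A)+e_\omega,\ \min(q_Y,q_A)+e_b\}.$$

The factor $e^{-C\sqrt L}$ in Theorem 7 cannot be removed in general. For $\kappa=0$, a bias correction of growing order gains a factor of the same form.

**Theorem 9 (Sharp rate with a fixed utility).** *In the observational design with $m=0$ and $s>1$,*
$$
c\Big(n^{-\frac{s}{2s+1}}+n^{-\frac{s}{s+p-1}}e^{-C\sqrt{\log n}}\Big)\le\inf_{\tilde\omega}\sup_{\mathcal P_0}\mathbb E|\tilde\omega-\omega|\le C\Big(n^{-\frac{s}{2s+1}}+n^{-\frac{s}{s+p-1}}e^{-c\sqrt{\log n}}\Big).
$$

Our last result concerns the treatment rule, evaluated under the true utility.

**Theorem 10 (Minimax regret).** *For every $\kappa\ge0$,*
$$
c(r_A+r_b)^2\le\inf_{\tilde d}\sup_{\mathcal P_\kappa}\mathbb E\operatorname{Reg}(\tilde d)\le\sup_{\mathcal P_\kappa}\mathbb E\operatorname{Reg}(\hat d)\le CL^2(r_A+r_b)^2 .
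$$

For comparison, a trial of size $n$ with $\omega$ known and no cohort has minimax regret $n^{-2/(q_Y+e_b)}$, up to logarithms. This is the usual plug-in rate (Audibert and Tsybakov, 2007), and we verify it in the proof. An observational study of the same size with $\omega$ unknown has:

* a strictly better exponent if $\kappa<(1+1/s)/2$;
* the same exponent if $q_Y\le q_A\le q_Y+e_b-e_\omega$;
* a strictly worse exponent otherwise.

## 4 Worked Examples

### 4.1 Fixed Utility in an Observational Study

Table 1 evaluates the rates for $m=0$.

| Clinicians | Dimension | Error in $\omega$ | Regret |
|---|---|---|---|
| $\kappa=0$ | $p\le s+2$ | $n^{-s/(2s+1)}$ | $n^{-2s/(s+p-1)}$ |
| $\kappa=0$ | $p>s+2$ | $n^{-s/(s+p-1)}$ | $n^{-2s/(s+p-1)}$ |
| $\kappa=1$ | $p\le s$ | $n^{-1/3}$ | $n^{-2/3}$ |
| $\kappa=1$ | $p>s$ | $n^{-s/(2s+p)}$ | $n^{-2s/(2s+p)}$ |

Table 1: Minimax rates with a fixed utility, omitting factors $n^{o(1)}$.

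When $\kappa=0$, the utility is always estimable polynomially faster than the outcome regressions. With $s=2$ and $p=4$, for example, the rates are $n^{-2/5}$ and $n^{-1/4}$. The lower bound $n^{-s/(2s+1)}$ is proved with the known constant $\rho=3/4$. Root-$n$ estimation therefore fails even under the logistic model for clinicians once the outcome regressions are only assumed to have finite smoothness.

When $\kappa=1$, the cube-root exponent is attainable if and only if the outcome regressions can be estimated with that exponent. A first-stage requirement like that of Chen, Lee and Sung (2014) is thus necessary in our model. Their model additionally assumes smooth choice probabilities.

### 4.2 A Trial with a Standard Care Cohort

The STEP-BD program analyzed by Luckett et al. (2017) had both a randomized pathway and a standard care pathway. The combined design is an idealization of such a study. Take $m=0$, $s=2$, $p=5$ and $\kappa=1$. By (4), there are two minimal ways to reach accuracy $\varepsilon$:
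$$(N,n)\approx(\varepsilon^{-9/2},\varepsilon^{-3})\qquad\text{or}\qquad(N,n)\approx(\varepsilon^{-5/2},\varepsilon^{-5}).$$
The intermediate choice $(\varepsilon^{-4},\varepsilon^{-9/2})$ attains only $\varepsilon^{9/10}$. In general, a sufficiently large record of decisions, with no outcomes at all, makes the exponent of the required trial size independent of $p$.

## 5 Discussion

Utilities can be learned from imperfect decisions without a parametric model for the mistakes. The cost is that either the decisions or the outcomes must resolve the entire treatment boundary. When this cost dominates, estimating one weight is almost as hard as estimating the optimal rule.

The results have several limits. Outside Theorem 9, the bounds match in exponent and leave a subpolynomial gap. The band requires known smoothness bounds and has conservative constants, and we have not studied its numerical performance. Assumption 3 excludes clinicians who are worse than chance, which the logistic model permits. The term $r_b$ in the lower bound uses irregular error probabilities, so a correct model for $\rho$ might reduce it. The rates under such a model, and with more outcomes or several decision times, remain to be determined.

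## Appendix A: Proofs

The proofs use Lemmas 11–13, which are stated and proved at the end of this appendix.

### Proof of Theorem 6

*Route 1.* Lemma 11 applies with $S^\circ=X_1$ and $f=b$. Its additional conditions hold on $\mathcal P_\kappa$, by the density bound and Assumptions 2 and 4. Outside its exceptional events, $\|\hat b-b\|_\infty\le23\varepsilon_1$, and on $\mathcal P_\kappa$,
$$\varepsilon_1\le C(L/n)^{1/(q_A+e_b)}.\tag{5}$$

Condition on $\hat b$. Divide (3) by $g^m$ and write it as $\hat u+\hat\Omega\hat\beta=0$. Each entry of $\hat u$ or $\hat\Omega$ integrates $\hat R_Z$ or $\hat R_0$ against a measure of mass at most one. That measure gives mass at most $\vartheta=h^{p-1}g^{-m}$ to any cube of side $h$. Moreover,
$$\frac{\vartheta L}{Nh^p}=\frac{L}{Nhg^m}\le\varepsilon_Y^2 .$$
There are at most $C(N+n)$ entries in total. By Lemma 12 with $y=CL$, all are within $C\varepsilon_Y$ of the corresponding integrals of $R_Z$ and $R_0$.

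These functions are Lipschitz, so replacing $\hat b$ by $b$ changes the integrals by at most $C\varepsilon_1$. Call the resulting quantities $u$ and $\Omega$. Then
$$\|\hat u-u\|+\|\hat\Omega-\Omega\|\le C\hat r_1 .$$
Since $R_0\ge1/M$, the smallest eigenvalue of $\Omega$ is at least $c$.

Let $z^\top\beta$ be a Taylor polynomial of $\omega$ on $\Gamma$. Then $\|\beta\|\le C$ and $|z^\top\beta-\omega|\le Cg^t\le C\varepsilon_Y$. Because $R_Z+\omega R_0=0$ on the boundary, $\|u+\Omega\beta\|\le C\varepsilon_Y$. If $\hat r_1$ is below a small constant, it follows that
$$\|\hat\beta-\beta\|=\|\hat\Omega^{-1}(\hat u+\hat\Omega\beta)\|\le C\hat r_1 .$$
Hence $\|\hat\omega_1-\omega\|_\infty\le C\hat r_1$. For larger $\hat r_1$ this bound is trivial.

*Route 2.* Put $S^\circ=R_Y/R_0$ and $f=1-\omega$, so that $S^\circ-f=D/R_0$. The uniform bound in Lemma 12 gives $\|S-S^\circ\|_\infty\le\varepsilon_0$ when $C_2$ is large. Conditionally on the pool, Lemma 11 then gives $\|\hat\omega_2-\omega\|_\infty\le23\varepsilon_2$.

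On $\mathcal P_\kappa$ we have $|\mu|\ge c|S^\circ-f|^\kappa$ wherever $S^\circ\ne f$. For fixed $w$, the map $x_1\mapsto D/R_0$ is $C$-Lipschitz. It is at most $-1/(16M)$ at zero and at least $1/(16M)$ at one. The preimage of an interval $E$ between these values therefore has measure at least $|E|/C$. This verifies the remaining condition of Lemma 11, and so
$$\varepsilon_2\le C\big\{(L/N)^{1/(q_Y+e_b)}+(L/n)^{1/(q_A+e_\omega)}\big\}.\tag{6}$$

*Selection.* The exceptional events above have total probability at most $8(N+n)^{-4}\le(N+n)^{-2}$. Both routes satisfy their error bounds outside these events, which proves part 1.

Since $s\ge1$, we have $p/s\le\min(q_Y,q_A)+e_b$. Thus $\{L/(N+n)\}^{s/p}\le Lr_b$, and $\varepsilon_Y\le CL(r_Y+r_b)$. By (5) and (6),
$$\min(\varepsilon_1,\varepsilon_2)\le CL(r_A+r_b).\tag{7}$$
Part 2 follows because $\hat r\le\varepsilon_Y+\min(\varepsilon_1,\varepsilon_2)$. ∎

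### Proof of Theorem 7

*Step 1: a family of models.* Fix a small constant $c_1$, and let $0<\varepsilon\le c_1$. Put
$$h=1/\lfloor(c_1/\varepsilon)^{1/s}\rfloor,\qquad g=1/\lfloor(c_1/\varepsilon)^{1/t}\rfloor .$$
Then $h\le g$, $\varepsilon\le c_1h^s$ and $\varepsilon\le c_1g^t$. Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$.

Let $G(w)$ and $\gamma(v)$ be smooth functions bounded by $\varepsilon$ in absolute value. Suppose their derivatives of order $j\le\lceil t\rceil$ are bounded by $C\varepsilon h^{-j}$ and $C\varepsilon g^{-j}$, respectively, with $C$ independent of $c_1$. Define
$$F(x)=x_1-\tfrac12-G(w)\,\psi\{(x_1-\tfrac12)/h\},$$
$$Q_Y(x,a)=\frac{a\{1+F(x)\}}8,\qquad Q_Z(x,a)=-\frac a8,\qquad \omega(v)=\frac1{2+\gamma(v)}.$$
Take $X$ uniform. Given $X$, take the potential outcomes to be $\{-1,1\}$-valued and independent of each other and of $A$.

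Then $D=\omega(F-\gamma)/4$. For small $c_1$, we have $\partial F/\partial x_1\in[1/2,3/2]$ and $2\varepsilon\le h/2$. The boundary is therefore
$$b=\tfrac12+G+\gamma,$$
and $|x_1-b|/24\le|D|\le|x_1-b|$. Also $R_0\ge1/4$. The derivative bounds give bounded Hölder norms, so Assumptions 1 and 2 hold for large $M$.

Let $\Theta$ be a probability distribution on functions $b'$ with $|b'-1/2|\le2\varepsilon$, and set

$$
\mu(x)=\tfrac12\max\big(|x_1-\tfrac12|,2\varepsilon\big)^\kappa\int\operatorname{sign}\{x_1-b'(w)\}\,\Theta(db').\tag{8}
$$

One may think of $\Theta$ as the distribution of thresholds in a population of clinicians. Positivity holds because $|\mu|\le1/2$. Suppose that
$$\Theta\{b':b'(w)=b(w)\}\ge3/4\quad\text{for every }w.\tag{9}$$
Then the integral in (8) has the sign of $D$ and magnitude at least $1/2$. Hence $\mu\operatorname{sign}D\ge2^{-\kappa-2}|D|^\kappa$ off the boundary, and the model belongs to $\mathcal P_\kappa$ for large $M$.

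The law of the data depends only on $(G,\Theta)$, and is defined whether or not (9) holds. Compare two such laws with the same $\varepsilon$. Suppose their functions $F$ differ only for $w$ in a set of volume $\upsilon_F$, and their functions $\mu$ only for $w$ in a set of volume $\upsilon_\mu$. The first difference is $O(\varepsilon)$ on a strip of width $2h$. The second is $O(\varepsilon^\kappa)$ on a strip of width $4\varepsilon$. All conditional probabilities are bounded below, so the chi-squared divergences of the individual observations satisfy

$$
\sum_i\chi_i^2\le C\big(N\upsilon_F\,\varepsilon^{q_Y}+n\upsilon_\mu\,\varepsilon^{q_A}\big)\tag{10}
$$

in either design. The bound on each summand is uniform over such pairs of laws.

*Step 2: the terms $r_Y$ and $r_A$.* Place a rescaled copy $\varphi_j$ of a fixed nonzero smooth bump, with values in $[0,1]$, inside each cube of side $g$ in $[0,1]^m$. If $m=0$, use the single constant one. Let $\gamma=\varepsilon\sum_j\iota_j\varphi_j$ with $\iota_j\in\{0,1\}$, and let $\Theta$ be the point mass at $b$. Consider two families.

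(a) Take $G=-\gamma$, so that $b=1/2$. Changing one $\iota_j$ gives $\upsilon_F\le g^m$ and $\upsilon_\mu=0$. Choose $\varepsilon=cr_Y$.

(b) Take $G=0$. Changing one $\iota_j$ gives $\upsilon_F=0$ and $\upsilon_\mu\le g^m$. Choose $\varepsilon=cr_A$.

Since $g^m\le C\varepsilon^{e_\omega}$, the right side of (10) is at most $1/2$ for small $c$. By Pinsker's inequality, neighboring laws are within total variation $1/2$. Their utilities differ by at least $c\varepsilon g^m$ in $L_1$ on the affected cube. Assouad's lemma (Tsybakov, 2009, Chapter 2) gives risk at least $c\varepsilon$ in each family.

*Step 3: two priors for the term $r_b$.* Index sites $j$ by the grid of mesh $h$ in $[0,1]^{p-1}$. Take a smooth tensor-product partition of unity $\{\phi_j\}$, with $\phi_j\ge0$ supported in the cube of side $2h$ centered at $j$. Its derivatives of order $l$ are $O(h^{-l})$. At most $2^{p-1}$ of the functions are nonzero at any point, and there are at most $(2/h)^{p-1}$ sites.

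Attach to each site a pair $\zeta_j=(\eta_j,\theta_j)$, where $\eta_j\in[-1,1]$ and $\theta_j$ is a probability measure on $[0,1]$. Put $G=\varepsilon\sum_j\eta_j\phi_j$. Let $\Theta$ be the law of
$$\tfrac12+\varepsilon\sum_jy_j\phi_j,\qquad y_j\sim\theta_j\text{ independently}.$$

Take $\lambda,\Pi_0,\Pi_1$ from Lemma 13, with $\tau=2^{-p-1}$ and an integer $k$ to be chosen. Under hypothesis 0, draw the $\zeta_j$ independently from $\Pi_0$ and put $\gamma=0$. Under hypothesis 1, draw them independently from $\Pi_1$ and put $\gamma=\varepsilon\lambda$. Since $\sum_j\phi_j=1$, the true boundaries are respectively
$$\tfrac12+\varepsilon\sum_j\eta_j\phi_j\qquad\text{and}\qquad\tfrac12+\varepsilon\sum_j(\eta_j+\lambda)\phi_j .$$
In each case the probability in (9) is at least $1-2^{p-1}\tau=3/4$. Both priors are thus supported on $\mathcal P_\kappa$. Their utilities are constants that differ by at least $\varepsilon\lambda/6$.

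*Step 4: the mixtures are close.* The bumps overlap, so the likelihood does not factor over sites. We change the prior at one site at a time. Fix a site and the values at all other sites. Let $\mathbb P_\zeta$ be the law of the data when the chosen site has value $\zeta=(\eta,\theta)$, and let $\zeta^\circ=(0,\delta_0)$. Write
$$\frac{d\mathbb P_\zeta}{d\mathbb P_{\zeta^\circ}}=\prod_i(1+\Delta_{i,\zeta})=\sum_I\prod_{i\in I}\Delta_{i,\zeta},$$
where $I$ ranges over subsets of the observations. In the observational design,
$$1+\Delta_{i,\zeta}=\frac{1+A_i\mu_\theta(X_i)}{1+A_i\mu_{\delta_0}(X_i)}\cdot\frac{1+Y_iQ_{Y,\eta}(X_i,A_i)}{1+Y_iQ_{Y,0}(X_i,A_i)} .$$
In the combined design each observation contributes only one of these factors.

For fixed data, the first factor is the integral of a bounded function against $\theta$, and the second is affine in $\eta$. By Lemma 13,
$$\Delta_I:=\int\prod_{i\in I}\Delta_{i,\zeta}\ (\Pi_0-\Pi_1)(d\zeta)=0\qquad\text{whenever }|I|\le k.$$

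Under $\mathbb P_{\zeta^\circ}$ the observations are independent and every $\Delta_{i,\zeta}$ has mean zero. The $\Delta_I$ are therefore orthogonal. Put $\bar\chi_i=\sup_\zeta\mathbb E_{\zeta^\circ}\Delta_{i,\zeta}^2$. Minkowski's inequality gives $\mathbb E_{\zeta^\circ}\Delta_I^2\le4\prod_{i\in I}\bar\chi_i$. By (10), with both volumes at most $(2h)^{p-1}$,
$$\bar\chi:=\sum_i\bar\chi_i\le C\big(N\varepsilon^{q_Y+e_b}+n\varepsilon^{q_A+e_b}\big).$$

Choose $\varepsilon=ce^{-k}r_b$, so that $\bar\chi\le e^{-k}$. Changing the prior at this site changes the law of the data, in total variation, by at most
$$\frac12\Big(4\sum_{l>k}\frac{\bar\chi^{\,l}}{l!}\Big)^{1/2}\le e^{-k^2/2}.$$
This bound is uniform in the other sites, so it survives integration over them.

The number of sites is at most $C\varepsilon^{-e_b}\le Ce^{ke_b}(N+n)$. By the triangle inequality, the two mixtures are within total variation
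$$C\exp(L+ke_b-k^2/2).$$
This is at most $1/2$ if $k=\lceil C'\sqrt L\rceil$ with $C'$ large. Le Cam's two-point inequality, applied to the mixtures, gives risk at least $c\varepsilon\lambda\ge cr_be^{-C\sqrt L}$. Combining this with Step 2 proves the theorem. ∎

### Proof of Theorem 9

The lower bound is a case of Theorem 7. For the upper bound we may take $n$ large. Split the data equally into a pool, a decision sample and a third sample.

Put $\Psi_Y=\int R_Y\{b(w),w\}dw$, and define $\Psi_Z$ similarly. Then $\omega=-\Psi_Z/(\Psi_Y-\Psi_Z)$, and the denominator is at least $1/M$. We substitute estimates, keep the denominator at least $1/M$, and truncate the ratio to $[0,1]$. It suffices to bound the mean absolute error for $\Psi_Y$ outside events of probability $O(n^{-4})$, since $\Psi_Z$ is treated identically.

*Step 1: linearization.* Take a dyadic $\varepsilon$ that is, within a factor of two, a large constant times $(L/n)^{s/(s+p-1)}$. Let $\delta\asymp\varepsilon^{1/s}$ be the corresponding cell side. By Lemma 11, bracketing at this scale gives a piecewise polynomial $P$ with $\|P-b\|_\infty\le23\varepsilon$. Condition on $P$. Writing $R'(w)=\partial_1R_Y\{P(w),w\}$, we have

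$$
\Psi_Y=\int R_Y\{P(w),w\}dw+\int R'(w)\{b(w)-P(w)\}dw+O(\varepsilon^{\min(s,2)}).\tag{11}
$$

Estimate the first integral using (2), with $h=\max\{n^{-1/(2s+1)},C_1(L/n)^{1/p}\}$. Integrating the tail bound of Lemma 12, with $\vartheta=h^{p-1}$, gives mean error at most $C\{n^{-s/(2s+1)}+(L/n)^{s/p}\}$. Because $s>1$, both $(L/n)^{s/p}$ and the remainder in (11) are $O(\varepsilon n^{-c})$.

Lemma 12 also supplies an estimator of $R_Y$ with uniform error $O(n^{-c})$. Take its difference quotient in $x_1$, with step equal to the square root of that error bound. Since $\partial_1R_Y$ is Hölder continuous, this gives $\tilde R$ with $\|\tilde R-R'\|_\infty\le Cn^{-c}$ for a smaller $c$. Condition on $\tilde R$ as well. At a further cost of $O(\varepsilon n^{-c})$, it remains to estimate

$$
T=\int\tilde R(w)\{b(w)-P(w)\}dw=-\frac12\int_{|x_1-P(w)|\le24\varepsilon}\tilde R(w)\operatorname{sign}\{x_1-b(w)\}\,dx .
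$$

*Step 2: polynomial approximation.* Let $k\le L$ be odd. Divide each cell into cubes of side $2^{-k}\delta$. Above each such cube, divide the range $[-24\varepsilon,24\varepsilon]$ of $x_1-P(w)$ into intervals of length $2^{-k}\varepsilon$. This gives disjoint boxes $B$, each of volume
$$|B|=2^{-kp}\varepsilon\delta^{p-1}\ge c2^{-kp}L/n.$$

On a cell, $b-P$ is the sum of the Taylor remainder of $b$ and a polynomial of size $O(\varepsilon)$. Both have gradient $O(\varepsilon/\delta)$. Thus $b-P$ varies by $O(2^{-k}\varepsilon)$ on each small cube. All but $C$ of the boxes above that cube lie strictly on one side of the boundary.

Put
$$\mu_B=\frac{\mathbb E(A1\{X\in B\})}{M|B|}\in[-1,1],\qquad\alpha_B=-\frac12\int_B\tilde R(w)\,dx .$$
Then $|\alpha_B|\le C|B|$ and $\sum_B|\alpha_B|\le C\varepsilon$. If $B$ lies on one side of the boundary, $\mu_B$ has the sign of that side and $|\mu_B|\ge M^{-3}$.

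Let $\operatorname{Maj}(y_1,\dots,y_k)=\sum_{I\subset\{1,\dots,k\}}c_I\prod_{i\in I}y_i$ be the multilinear extension of $\operatorname{sign}(\sum_iy_i)$ from $\{-1,1\}^k$. Its coefficients satisfy $|c_I|\le1$. For $|y|\le1$, the value $\operatorname{Maj}(y,\dots,y)$ is the expected majority of $k$ independent signs with mean $y$. It is bounded by one, and by Hoeffding's inequality it is within $2e^{-ky^2/2}$ of $\operatorname{sign}y$. Consequently,
$$\Big|T-\sum_B\alpha_B\operatorname{Maj}(\mu_B,\dots,\mu_B)\Big|\le C\varepsilon e^{-ck}.\tag{12}$$

*Step 3: unbiased estimation.* Form $k$ disjoint blocks of size $n_1=\lfloor n/(4k)\rfloor$ from the third sample. Let $\hat\mu_{B,i}$ be the empirical version of $\mu_B$ in block $i$. Then
$$\hat T=\sum_B\alpha_B\operatorname{Maj}(\hat\mu_{B,1},\dots,\hat\mu_{B,k})$$
is unbiased for the sum in (12). We have
$$\mathbb E\hat\mu_{B,i}^2\le1+\frac1{n_1|B|}\le C2^{kp},\qquad \mathbb E\hat\mu_{B,i}\hat\mu_{B',i}=\Big(1-\frac1{n_1}\Big)\mu_B\mu_{B'}\quad(B\ne B').$$
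Independence of the blocks gives, for every $I$,
$$
\operatorname{Var}\Big(\sum_B\alpha_B\prod_{i\in I}\hat\mu_{B,i}\Big)\le(C2^{kp})^k\sum_B\alpha_B^2+\frac k{n_1}\Big(\sum_B|\alpha_B|\Big)^2\le C\varepsilon^2\Big\{(C2^{kp})^k\delta^{p-1}+\frac k{n_1}\Big\}.
$$

There are $2^k$ sets $I$, and $\delta^{p-1}\le Cn^{-c}$. Choose $k$ to be an odd integer nearest $c'\sqrt L$, with $c'$ small. The standard deviation of $\hat T$ is then $O(\varepsilon n^{-c})$, and its bias is $O(\varepsilon e^{-c\sqrt L})$ by (12). Decreasing $c$ absorbs the power of $L$ in $\varepsilon$ and completes the proof. ∎

### Proof of Theorem 10

Work on the event used in the proof of Theorem 6. The first rule can err only where $|x_1-b(w)|\le23\varepsilon_1$. The second can err only where $|D|/R_0\le\varepsilon_0+23\varepsilon_2$, and $\varepsilon_0\le\varepsilon_2$ whenever it is selected. Assumptions 1 and 2 give $|D(x)|\asymp|x_1-b(w)|$. Hence $\operatorname{Reg}(\hat d)\le C\min(\varepsilon_1,\varepsilon_2)^2$. The upper bound follows from (7), since the exceptional probability is at most $n^{-2}\le r_A^2$.

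For the lower bound, use family (b) from the proof of Theorem 7 and one further family.

(c) Take $\gamma=0$ and $G=\varepsilon\sum_j\iota_j\varphi_j(w)$, with disjoint bumps in the cubes of side $h$ in $[0,1]^{p-1}$. Let $\Theta$ be the point mass at $b$. Changing one $\iota_j$ gives $\upsilon_F,\upsilon_\mu\le h^{p-1}$. Choose $\varepsilon=cr_b$.

By (10), neighboring laws are again within total variation $1/2$. In either family, the optimal rules of two neighbors disagree between their boundaries. Since $|D|\ge|x_1-b|/24$, the two regrets of any rule over the affected cube sum to at least $c\varepsilon^2$ times the volume of that cube. Assouad's lemma gives $cr_A^2$ from (b) and $cr_b^2$ from (c).

For the benchmark stated after the theorem, note that $\omega=1/2$ throughout family (c). With a trial alone, the second term in (10) is absent, which gives the lower bound $cN^{-2/(q_Y+e_b)}$. The rule $\operatorname{sign}(\hat R_Z+\omega\hat R_0)$ matches it up to logarithms, by the uniform bound in Lemma 12. ∎

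### Supporting Lemmas

**Lemma 11 (Bracketing).** *Apply Algorithm 1 to between $cn$ and $n$ independent decisions. Let $S$ and $S^\circ$ be fixed functions of $X$ with $|S-S^\circ|\le\varepsilon_0$. Suppose that $f\in\mathcal H(\sigma,M)$ takes values in $[0,1]$ and that $\mu(x)\{S^\circ(x)-f(u)\}\ge0$.*

1. *With probability at least $1-(N+n)^{-4}$, every bracketing polynomial at every scale $\varepsilon$ is within $23\varepsilon$ of $f$ on its cell. In particular, $\|\hat f-f\|_\infty\le23\hat\varepsilon$.*
2. *Suppose also that $|\mu|\ge c_0|S^\circ-f|^\kappa$ wherever $S^\circ\ne f$, and that*
$$\Pr\{U\in J,\ S^\circ-f(U)\in E\}\ge c_0|E|\operatorname{vol}(J)$$
*for all cubes $J\subset[0,1]^{p_0}$ and intervals $E\subset[-c_0,c_0]$. Fix a scale of the algorithm satisfying $C(L/n)^{1/(q_A+p_0/\sigma)}\le\varepsilon\le c_0/7$. Outside a further event of probability $(N+n)^{-4}$, every cell has a bracketing polynomial at that scale. Consequently, with the same probability, $\hat\varepsilon\le C\{\varepsilon_0+(L/n)^{1/(q_A+p_0/\sigma)}\}$.*

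*Proof.* Apply Hoeffding's inequality conditionally on the covariates. With probability at least $1-(N+n)^{-4}$, every slab $\mathcal S$ satisfies
$$\Big|\sum_{i\in\mathcal S}\{A_i-\mu(X_i)\}\Big|\le(2\Lambda|\mathcal S|)^{1/2}.\tag{13}$$
Fix a cell, and let $P^*$ be a net polynomial within $\varepsilon$ of $f$.

Suppose $P$ brackets. By (13), each $J^+(P)$ contains an observation with $\mu(X_i)>0$. For that observation,
$$f(U_i)\le S^\circ(X_i)\le P(U_i)+10\varepsilon .$$
Thus $P^*-P\le11\varepsilon$ somewhere in every subcell. The slabs $J^-(P)$ show likewise that $P^*-P\ge-11\varepsilon$ somewhere in every subcell. By (1), $\|P^*-P\|\le22\varepsilon$, which proves part 1.

On $J^+(P^*)$ we have $S^\circ-f\ge\varepsilon$, and so $\mu\ge c_0\varepsilon^\kappa$. This slab contains every observation with $U_i\in J$ and $S^\circ-f\in[5\varepsilon,7\varepsilon]$. The same statements hold for $J^-(P^*)$ with signs reversed. Chernoff's inequality and a union bound show that all these slabs contain at least $cn\varepsilon^{1+p_0/\sigma}$ observations, outside an event of probability $(N+n)^{-4}$.

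The condition on $\varepsilon$ makes this count larger than $8\Lambda/(c_0\varepsilon^\kappa)^2$. By (13), $P^*$ then brackets. For the final assertion, use the smallest scale that meets the condition. If there is none, the assertion follows from $\hat\varepsilon\le1$. ∎

**Lemma 12 (Integrals of the estimated contrasts).** *Let $C_1\{L/(N+n)\}^{1/p}\le h\le1$. There is an event $\mathcal E$ of probability at least $1-(N+n)^{-4}$ with the following property. Let $\nu$ be a fixed measure of mass at most one that gives mass at most $\vartheta$ to each cube of the partition. For $y\ge1$, the probability that $\mathcal E$ occurs and*
$$\Big|\int(\hat R_Y-R_Y)\,d\nu\Big|>C\Big\{h^s+\Big(\frac{\vartheta y}{Nh^p}\Big)^{1/2}+\frac{\vartheta y}{Nh^p}\Big\}$$
*is at most $4e^{-y}$. The same holds for $\hat R_Z$. With the bandwidth of Route 2, both estimators have uniform error at most $C(L/N)^{s/(2s+p)}$, with probability at least $1-2(N+n)^{-4}$.*

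*Proof.* For each cube and arm, form the Gram matrix of the rescaled monomials, divided by $N'h^p$. Its expectation has eigenvalues in $[c,C]$, by positivity and the density bounds. Since $N'h^p\ge cC_1^pL$, entrywise Bernstein inequalities show that all the empirical matrices have eigenvalues in $[c/2,2C]$, with the stated probability. Call this event $\mathcal E$.

On $\mathcal E$, each cube contains at most $CN'h^p$ observations. Hence $|l_i(x)|\le C/(N'h^p)$ and $\sum_i|l_i(x)|\le C$. Least squares reproduces polynomials, so
$$\Big|\sum_il_i(x)Q_Y(X_i,A_i)-R_Y(x)\Big|\le Ch^s .$$
Put $k_i=\int l_i\,d\nu$. As $l_i$ is supported on one cube, $|k_i|\le C\vartheta/(N'h^p)$ and $\sum_i|k_i|\le C$.

Give every member of the pool the outcome $Y_i=Y_i^*(A_i)$, whether or not it is observed. Conditionally on the pairs $(X_i,A_i)$, Hoeffding's inequality bounds
$$\Big|\sum_ik_i\{Y_i-Q_Y(X_i,A_i)\}\Big|$$
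by $C\{\vartheta y/(Nh^p)\}^{1/2}$, except with probability $2e^{-y}$.

It remains to compare $(N'/N_0)\sum_{i\in O}k_iY_i$ with $\sum_ik_iY_i$. They coincide in the observational design. In the combined design the completed records are exchangeable. After randomly permuting them and conditioning on the permuted records, $O$ is a simple random sample.

The terms $(N'/N_0)k_iY_i$ are bounded by $C\vartheta/(Nh^p)$. Their mean square over the pool, multiplied by $N_0$, has the same bound. Exponential moments under sampling without replacement are no larger than under sampling with replacement (Hoeffding, 1963, Theorem 4). Bernstein's inequality therefore bounds the remaining difference as claimed, except with probability $2e^{-y}$.

For the uniform bound, take $\vartheta=1$ and $y=CL$. Let $\nu$ range over point masses on a fixed rescaled interpolation grid in each cube. On a cube, the estimator is a polynomial and its target is within $Ch^s$ of a polynomial. Equivalence of norms extends the bound from the grid to the whole cube. ∎

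**Lemma 13 (A shift that moments cannot detect).** *Fix $\tau\in(0,1)$. There is $C_\tau>0$ such that, for every integer $k\ge1$ and $\lambda=e^{-C_\tau k}$, the following holds. There are laws $\Pi_0,\Pi_1$ for a pair $(\eta,\theta)$, with $\eta\in[-1,1]$ and $\theta$ a probability measure on $[0,1]$, such that:*

1. *$\theta(\{\eta\})\ge1-\tau$ almost surely under $\Pi_0$;*
2. *$\theta(\{\eta+\lambda\})\ge1-\tau$ almost surely under $\Pi_1$;*
3. *the two laws give the same expectation to every function*
$$\Phi(\eta,\theta)=\eta^i\prod_{l=1}^j\int f_l\,d\theta,\qquad 0\le i,j\le k,$$
*where the $f_l$ are bounded and measurable.*

*Proof.* Let $\xi_1,\xi_2,\dots$ be uniform on $[0,1]$ and let $\tau_1,\tau_2,\dots$ be uniform on $[0,\tau]$, all independent. Define the stick-breaking measures
$$\theta^{(i)}=\sum_{l\ge i}\tau_i\cdots\tau_{l-1}(1-\tau_l)\,\delta_{\xi_l}.$$
Then
$$\theta^{(1)}=(1-\tau_1)\delta_{\xi_1}+\tau_1\theta^{(2)},\qquad(\xi_1,\theta^{(1)})\overset{d}{=}(\xi_2,\theta^{(2)}).\tag{14}$$

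Let $\mathcal L_i$ be the orthonormal Legendre polynomials on $[0,1]$, and put $\mathcal K(y,y')=\sum_{i=0}^k\mathcal L_i(y)\mathcal L_i(y')$. For every polynomial $P$ of degree at most $k$ and every real $y'$,
$$\int_0^1\mathcal K(y,y')P(y)\,dy=P(y').\tag{15}$$
Define
$$H=\{\mathcal K(\xi_1,\xi_2-\lambda)-\mathcal K(\xi_1,\xi_2)\}\ \mathcal K(\tau_1/\tau,\,1/\tau).$$
The coefficients of $\mathcal K$ are at most exponential in $k$. By the mean value theorem, $|H|\le\lambda e^{C_\tau k}=1$ for a suitable $C_\tau$.

By (14), $\Phi(\xi_1,\theta^{(1)})$ is a polynomial of degree at most $k$ in $\tau_1$. Its value at $\tau_1=1$ is $\Phi(\xi_1,\theta^{(2)})$. Apply (15) first in $\tau_1/\tau$ and then in $\xi_1$, and finally use the equality in distribution in (14):

$$
\begin{aligned}
\mathbb E\{H\,\Phi(\xi_1,\theta^{(1)})\}
&=\mathbb E\big[\{\mathcal K(\xi_1,\xi_2-\lambda)-\mathcal K(\xi_1,\xi_2)\}\,\Phi(\xi_1,\theta^{(2)})\big]\\
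&=\mathbb E\Phi(\xi_2-\lambda,\theta^{(2)})-\mathbb E\Phi(\xi_2,\theta^{(2)})\\
&=\mathbb E\Phi(\xi_1-\lambda,\theta^{(1)})-\mathbb E\Phi(\xi_1,\theta^{(1)}).
\end{aligned}
$$

Taking $\Phi=1$ gives $\mathbb EH=0$, so $1+H$ is a probability density. Let $\Pi_0$ be the law of $(\xi_1,\theta^{(1)})$ after reweighting by $1+H$. Let $\Pi_1$ be the law of $(\xi_1-\lambda,\theta^{(1)})$ without reweighting. The display proves property 3. Properties 1 and 2 hold because $\theta^{(1)}(\{\xi_1\})\ge1-\tau$. ∎
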